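# On the Optimality of Group Codes for Coded Matrix Multiplication with Parallel Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group codes speed up decoding by applying a separate MDS code to each group of workers, at the price of a longer wait for stragglers. We ask whether parallel decoding itself forces this price. We consider all linear codes for $k$ tasks, at code rates bounded away from 0 and 1, on workers with independent exponential completion times of comparable rates. Each of $M$ non-communicating decoders recovers a fixed part of the output from at most $\theta k/M$ finished results of its own choice.

When $\theta\to1$, a group code on workers sorted by speed is optimal to second order. For fixed $M$, this holds for the probability of meeting a deadline, at success probabilities above $1/2$. For $M\to\infty$ with $M=o(k/\ln k)$, it holds for the expected delay relative to an MDS code, which has order $\sqrt{M\ln M/k}$ with an explicit constant. In the latter regime this order is unavoidable for every fixed $\theta$, but group codes are no longer optimal when $\theta$ is large. We construct codes whose delay is smaller, by a factor $\Omega(\theta^{1/6}/\ln\theta)$, than that of every group code with the same reading budget.

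## I. Introduction

Large matrix products are routinely split over many workers, and the slowest workers dictate the running time. Lee et al. [2] removed this bottleneck with an $(n,k)$ maximum distance separable (MDS) code, for which any $k$ of the $n$ results suffice. The master must then decode a code of dimension $k$, which is costly.

Kim, Sohn and Moon [1] proposed the *group code* for systems with $L$ groups of workers of different speeds. Each group has its own MDS code, so $L$ small decoders can run in parallel. They showed that, for fixed $L$, a suitable task allocation matches the MDS computing time to first order.

Yet a group code wastes results, because a group that is ahead cannot help one that is behind. It is not clear that parallel decoding requires this. A decoder could see who has finished and borrow results from elsewhere when it is short. Its typical shortfall is only the square root of its load, so a slightly larger reading budget might seem to be enough. We therefore ask: *among all codes that can be decoded in parallel, is a group code the fastest?*

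### A. Main Contributions

Each of $M$ decoders is assigned a part of the output in advance. It may read any $r=\theta k/M$ finished results, chosen after seeing which workers have finished. Reading sets may overlap, but decoders do not communicate. The *delay* of a code is its expected computing time in excess of the MDS time, in units where the latter is of order one. In the model of Section II, we prove the following.

- For fixed $M$ and $\theta\to1$, no linear code is asymptotically more likely to meet a deadline than a group code on speed-sorted workers, at success probabilities above $1/2$ (Theorem 1).
- For fixed $M$ and codes that do not subdivide the tasks, a delay of order $k^{-1/2}$ is unavoidable even if every decoder may read $0.99k$ results (Theorem 2).
- For $M\to\infty$ with $M=o(k/\ln k)$, we find the optimal delay for $\theta\to1$, including its constant. A sorted group code attains it. For every fixed $\theta$ the order $\sqrt{M\ln M/k}$ cannot be improved (Theorem 3).
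- In the same regime, for large fixed $\theta$, a new code beats all group codes with the same reading budget by a factor $\Omega(\theta^{1/6}/\ln\theta)$ (Theorem 4).

### B. Related Works

The optimality results for heterogeneous workers in [1], [3], [4] are first-order statements. Coding over disjoint generations is analyzed in [5] through the coupon collector's problem. Overlaps are shown to help there when decoded packets are passed between generations. Assigning components to $k$-out-of-$n$ modules, and the optimality of sorted partitions, are classical topics [6], [7]. These works analyze or optimize a prescribed structure, as do our upper bounds for group codes. Our converses cover all linear codes with the given reading budget.

The closest converse we know is due to Ramakrishnan and Wootters [8]. They consider adversarial erasures and arbitrary requested sets, with exactly as many reads as requested symbols, and show that repetition is optimal over a wide range. They ask whether extra reads allow one to beat independent MDS blocks. We answer the analogous question for random erasures and fixed requests, which does not settle theirs. Mazumdar, Chandar and Wornell [9] relate the gap to capacity to the locality of repairing a single erasure. Our $\theta$ corresponds to the amortized locality of [10].

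Several ingredients are borrowed. Subsampling recovery sets goes back to [11], and Lemma 1(c) is a form of the area-theorem argument [12]. Lemma 2 uses the rounding of [13]. Lemma 3 is a Bernoulli version of a standard bound for detecting one perturbed set among many (see [14]). Our construction combines disjoint repair sets [15] with hierarchical locality [16].

### C. Notations

We write $[n]=\{1,\dots,n\}$, $x^+=\max(x,0)$, and $\Phi$ for the standard normal distribution function. Limits are taken as $k\to\infty$, and "w.h.p." means with probability $1-o(1)$.

If a random set $Q$ contains each $i$ independently with probability $\alpha_i$, the Efron–Stein inequality [17] states that

$$\operatorname{Var}f(Q)\le\sum_i\alpha_i(1-\alpha_i)\,\mathbb E\big[(f(Q\cup\{i\})-f(Q\setminus\{i\}))^2\big].\tag{1}$$

For an event $\mathcal D$, the Cauchy–Schwarz inequality gives

$$|\mathbb E[Y\mid\mathcal D]|\le\sqrt{\mathbb E[Y^2]/\Pr(\mathcal D)}.\tag{2}$$

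## II. System Model and Target Problem

### A. System Model

We compute $\mathbf A\mathbf x$ on $n$ workers. The matrix is split by rows into $k$ equal tasks, and each task into $\nu$ equal pieces, where $\nu$ is arbitrary. Worker $i$ stores at most $\nu$ linear combinations of the $k\nu$ pieces. Its *result* consists of their products with $\mathbf x$, returned together. The code is *scalar* if $\nu=1$, as in [1].

Let $V_i\subseteq\mathbb R^{k\nu}$ be the span of the coefficient vectors of worker $i$, and let $V_Q=\sum_{i\in Q}V_i$. All dimensions are divided by $\nu$. Thus $\dim V_i\le1$ and the whole space has dimension $k$.

The pieces are partitioned in advance among $M$ decoders. The parts may be unequal or empty. Let $X_j$ be the coordinate subspace assigned to decoder $j$. A set $S$ of workers is *decodable* if for every $j$ there is a set $R_j\subseteq S$ with

$$|R_j|\le r,\qquad X_j\subseteq V_{R_j}.$$

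We fix one choice of the sets $R_j$ for each decodable $S$. We call such a scheme an *$(M,r)$-code* and put $\theta=Mr/k$, where $r$ need not be an integer. Decodability implies $|\bigcup_jR_j|\ge k$, so we assume $\theta\ge1$. If decoding from $r$ results costs $r^\beta$, as in [1], then bounded $\theta$ means a decoding time within a constant factor of the ideal $(k/M)^\beta$.

A *group code* partitions the workers into blocks and applies a separate MDS code to each block. A *sorted group code* has $M$ blocks that are consecutive in the order of worker speed, with dimensions $k_j\in\{\lfloor k/M\rfloor,\lceil k/M\rceil\}$. It is a scalar $(M,\lceil k/M\rceil)$-code.

The completion times are independent, and that of worker $i$ is exponential with rate $\mu_i$. Our times are those of [1] multiplied by $k$. Throughout, the rates lie in a fixed compact subset of $(0,\infty)$ and $k/n$ lies in a fixed compact subset of $(0,1)$. Constants may depend on these two sets.

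### B. Target Problem

Let $S_t$ be the set of workers finished at time $t$. The computing time $T(C)$ of a code $C$ is the first time at which $S_t$ is decodable. It is at least the first time $T_{\rm MDS}$ at which $|S_t|=k$. We seek the best distribution of $T(C)$ and the least delay

$$\Delta(C)=\mathbb E[T(C)-T_{\rm MDS}].$$

Put $p_i(t)=1-e^{-\mu_it}$. The *mass* of a set of workers at time $t$ is the sum of its $p_i(t)$. Let $t_g$ be the time at which the total mass is $k+g$. Write $p_i^*=p_i(t_0)$ and $q_i^*=1-p_i^*$, and define

$$\lambda=\sum_i\mu_iq_i^*,\qquad \Gamma=\sum_ip_i^*\sqrt{q_i^*}.$$

Both are $\Theta(k)$. For the $L$-group system of [1], with group sizes $n_\ell$ and optimal allocation $k_\ell^*$, we have $\Gamma=\sum_\ell k_\ell^*\sqrt{1-k_\ell^*/n_\ell}$.

For $g=o(k)$, the probabilities $p_i(t_g)$ are bounded away from 0 and 1, and

$$t_g-t_0=(1+o(1))\,g/\lambda.\tag{3}$$

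A set of mass at least $(1-o(1))\kappa$ at such a time has $(1+\Omega(1))\kappa$ members. Suppose it is then $\xi$ results short of $\kappa$. By memorylessness,

$$\mathbb E[\text{further time until it has }\kappa\text{ results}\mid S_{t_g}]=O(\xi/\kappa).\tag{4}$$

Applying (4) to all workers, and Hoeffding's inequality to the lower tail, gives

$$\mathbb E|T_{\rm MDS}-t_0|=O(k^{-1/2}).\tag{5}$$

## III. Structure of Parallel-Decodable Codes

Here we show that every $(M,r)$-code hides a grouping of its workers. For $Q\subseteq[n]$, define

$$\begin{aligned}
d_j(Q)&=\dim(X_j+V_Q)-\dim V_Q,\\
z_i(Q)&=1-\dim V_{Q\cup\{i\}}+\dim V_{Q\setminus\{i\}},\\
w_{ij}(Q)&=1-\dim(X_j+V_{Q\cup\{i\}})+\dim(X_j+V_{Q\setminus\{i\}}).
\end{aligned}$$

The deficit $d_j$ measures what decoder $j$ is missing. The quantity $z_i$ is the redundant part of result $i$, and $w_{ij}$ is its redundant part once output $j$ is also known. By submodularity, $0\le z_i\le w_{ij}\le1$ and both are nondecreasing in $Q$. Neither depends on whether $i\in Q$. Moreover,

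$$d_j(Q\setminus\{i\})-d_j(Q\cup\{i\})=w_{ij}(Q)-z_i(Q).\tag{6}$$

**Lemma 1.**

(a) *We have $\sum_jd_j(Q)\ge k-|Q|$. If $X_j\subseteq V_R$, then $d_j(Q)\le|R\setminus Q|$.*

(b) *If $D\subseteq Q$ and $B\subseteq Q\setminus D$, then*
$$d_j(Q\setminus D)\ge d_j(Q)+\sum_{i\in D}\big(w_{ij}(B)-z_i(Q)\big).$$

(c) *Fix $S'\subseteq S$. Obtain $Q$ from $S$ by deleting each member of $S'$ independently with probability $\delta$. Then*
$$\sum_{i\in S'}\mathbb E z_i(Q)\le(|S|-\dim V_S)/\delta.$$

*Proof.* Part (a) follows from subadditivity of dimension modulo $V_Q$. For (b), delete the members of $D$ one at a time and use (6) with monotonicity. For (c),

$$\dim V_S\le|Q|+\sum_{i\in S\setminus Q}(1-z_i(Q))=|S|-\sum_{i\in S\setminus Q}z_i(Q).$$

Take expectations, noting that $z_i(Q)$ is independent of the deletion of $i$. ∎

Now let $S$ contain each worker $i$ independently with probability $p_i\in(0,1)$. Let $B$ retain each member of $S$ independently with probability $u\in(0,1)$. Given $B$, the workers outside $B$ belong to $S$ independently with probabilities

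$$\pi_i=p_i(1-u)/(1-up_i).$$

Let $\mathcal D$ be the event that $S$ is decodable, and suppose $\gamma=\Pr(\mathcal D)>0$.

**Lemma 2.** *There are disjoint sets $W_1,\dots,W_M\subseteq[n]\setminus B$, determined by $B$, with $\sum_{i\in W_j}\pi_i\le r$ and the following property. Put*
$$G=\sum_j\sum_{i\in W_j\cap S}w_{ij}(B),\qquad\bar G=\mathbb E[G\mid B].$$
*Then both $\mathbb E[G\mid\mathcal D]$ and $\mathbb E[\bar G\mid\mathcal D]$ are at least*
$$(1-u)\omega k-M-\sqrt{n/\gamma}.$$
*One may take $\omega=1-(\theta-1)/u$ for any $u$, and $\omega=1/(8\theta)$ for $u=1-1/(4\theta)$.*

*Proof.* See Appendix A. ∎

We call the sets $W_j$ *windows*. When $\theta\to1$ and $\gamma$ is bounded below, the lemma says that revealing a small sample $B$ leaves almost every other worker serving essentially one decoder. The $o(k)$ exceptions can still far outnumber the fluctuations that cause the delay. The next two sections show that they cannot cancel those fluctuations.

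## IV. Computing Time Analysis for Fixed $M$

### A. Optimal Probability of Meeting a Deadline

Place the workers, in order of increasing rate, on consecutive subintervals of $[0,k]$ of lengths $p_i^*$. Let $q(x)=q_i^*$ on the subinterval of worker $i$. Define

$$\sigma_j^2=\int_{(j-1)k/M}^{jk/M}q(x)\,dx,\qquad P^*(g)=\max_{y_1+\dots+y_M=g}\ \prod_{j=1}^M\Phi(y_j/\sigma_j).$$

**Theorem 1.** *Fix $M\ge2$ and let $g=O(\sqrt k)$. Every sequence of $(M,r)$-codes with $\theta\to1$ satisfies*
$$\Pr(T(C)\le t_g)\le\max\{P^*(g),1/2\}+o(1).$$
*Some sorted group code has $\Pr(T(C)\le t_g)=P^*(g)+o(1)$.*

*Proof.* See Appendix B. ∎

If $M=L$ and the allocation of [1] is balanced, the optimal blocks agree with the physical groups up to $O(\sqrt k)$ workers.

### B. Delay under a Large Reading Budget

For scalar codes, the order of the delay does not improve as long as each decoder skips a constant fraction of the results.

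**Theorem 2.** *Fix $M\ge2$ and $\zeta>0$. There is $c=c(M,\zeta)>0$ such that, for large $k$, every scalar $(M,(1-\zeta)k)$-code has $\Delta(C)\ge c/\sqrt k$. Some sorted group code has $\Delta(C)=O(1/\sqrt k)$.*

*Proof.* For the upper bound, take blocks of mass $k_j+O(1)$ at time $t_0$ and apply (4) and (5).

For the lower bound, suppose that $\sqrt k\,\Delta(C)\to0$ along a sequence. Let $\mathcal B$ be the family of undecodable sets of size at least $k$. Since $\Delta(C)=\int_0^\infty\Pr(S_t\in\mathcal B)\,dt$, there is $t\in[t_0,t_0+k^{-1/2}]$ for which $S=S_t$ satisfies

$$\Pr(S\in\mathcal B)\to0.\tag{7}$$

Write $p_i=p_i(t)$. We use the following transfer principle. Fix $K$, and generate a set by scanning the workers in order, including $i$ with conditional probability within $K/\sqrt k$ of $p_i$. Its likelihood ratio against $S$ has second moment at most

$$\prod_i\Big(1+\frac{K^2}{kp_i(1-p_i)}\Big)=O(1).$$

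Hence every property that holds w.h.p. for $S$ also holds w.h.p. for this set.

Choose $j$ with $h=\dim X_j\ge k/M$. We first show that $X_j+V_S$ is the whole space w.h.p. Write $S=\{i:U_i\le p_i\}$ with independent uniform $U_i$. Call $i$ *free* if $V_i\subseteq X_j+V_{S\cap[i-1]}$, and put

$$S^+=S\cup\{i\text{ free}:U_i\le p_i+K/\sqrt k\}.$$

By induction, $X_j+V_{S^+\cap[i]}=X_j+V_{S\cap[i]}$ for all $i$. The transfer principle and (7) give $S^+\notin\mathcal B$ w.h.p.

Since the code is scalar, each member of $S$ that is not free raises the dimension by one. Thus at least $|S|-(k-h)$ workers are free, and this is at least $h/2$ w.h.p. Now $|S^+|$ is the sum of $\sum_ip_i\ge k$, of $K/\sqrt k$ times the number of free workers, and of a martingale sum of variance at most $n$. Chebyshev's inequality gives $\Pr(|S^+|<k)\le O(K^{-2})+o(1)$.

So, except with probability $O(K^{-2})+o(1)$, the set $S^+$ is decodable and $X_j+V_S$ is the whole space. As $K$ is arbitrary, the claim follows.

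Next, obtain $S^-$ by deleting each member of $S$ independently with probability $k^{-1/2}$. By transfer, $X_j+V_{S^-}$ is the whole space w.h.p. If also $S$ is decodable, then $S^-\cup R_j$ spans the whole space, so

$$|S|\ge k+|(S\setminus R_j)\setminus S^-|.$$

The set $S\setminus R_j$ has at least $\zeta k$ members and is determined before the deletions. W.h.p. at least $\zeta\sqrt k/2$ of them are deleted. Together with (7), this gives

$$\Pr\big(k\le|S|<k+\zeta\sqrt k/2\big)\to0.$$

But $|S|$ has mean $k+O(\sqrt k)$ and variance $\Theta(k)$, so this contradicts the central limit theorem. ∎

## V. Computing Time Analysis for Growing $M$

In Theorems 3 and 4 we take $M\to\infty$ with $M=o(k/\ln k)$, and write

$$\varepsilon=\sqrt{2M\ln M/k}\to0.$$

We first show that slowing down one random window is undetectable.

**Lemma 3.** *Let $M\to\infty$, $r/\ln M\to\infty$ and $\eta=b\sqrt{2\ln M/r}$, with $0<b<1$ fixed. Let $W_1,\dots,W_M$ be disjoint. Let $Q$ have independent inclusions, whose probabilities $\alpha_i$ on the windows are bounded away from 1 and satisfy $\sum_{i\in W_j}\alpha_i\le r$.*

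*Mark each member $i$ of a window independently with probability $\eta_i\le\eta\sqrt{1-\alpha_i}$. Let $D_j$ be the set of marked members of $Q\cap W_j$, and let $J$ be independent and uniform on $[M]$. Then the total variation distance between $Q\setminus D_J$ and $Q$ tends to zero, uniformly in the windows and the probabilities.*

*Proof.* See Appendix C. ∎

**Theorem 3.** *Let $M\to\infty$ with $M=o(k/\ln k)$.*

(a) *Some sorted group code has $\Delta(C)\le(1+o(1))\,\Gamma\varepsilon/\lambda$.*

(b) *Every sequence of $(M,r)$-codes with $\theta\to1$ has $\Delta(C)\ge(1-o(1))\,\Gamma\varepsilon/\lambda$.*

(c) *There is $c>0$ such that, for each fixed $\theta\ge1$ and large $k$, every $(M,\theta k/M)$-code has $\Delta(C)\ge c\,\theta^{-6}\varepsilon$.*

*Proof.* See Appendix D. ∎

The converse compares two kinds of deletion. Deleting results uniformly creates only a small deficit for each decoder, because each reads few results. Deleting results inside a window creates a large deficit for its decoder, unless many results are redundant. By Lemma 3, a code that succeeds must also withstand the second kind.

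The theorem determines how far decoding can be parallelized while keeping the first-order optimality of [1].

**Corollary 1.** *Fix $\theta>1$. There are $(M,\theta k/M)$-codes with $\Delta(C)\to0$ if and only if $M=o(k/\ln k)$.*

*Proof.* Sufficiency follows from Theorems 2 and 3(a), by passing to subsequences on which $M$ is constant or tends to infinity.

Conversely, suppose that $M=\Omega(k/\ln k)$ and $\Delta(C)\to0$ along a subsequence. Choose $M_0\to\infty$ with $M_0=o(k/\ln k)$ and $\Delta(C)=o(\sqrt{M_0\ln M_0/k})$. Merging the decoders in batches of at most $\lceil M/M_0\rceil$ gives an $(M_0,2\theta k/M_0)$-code with no larger delay. This contradicts Theorem 3(c). ∎

## VI. Codes That Outperform Group Codes

A group code can use a larger reading budget only by enlarging its blocks. We now show that it is better to keep the blocks small and let each decoder choose its helpers.

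**Theorem 4.** *There are constants $c_1,c_2>0$ with the following property. Fix $\theta\ge32$, and let $M\to\infty$ with $M=o(k/\ln k)$. For large $k$, some scalar $(M,\theta k/M)$-code has*
$$\Delta(C)\le c_1\theta^{-2/3}(\ln\theta)\,\varepsilon,$$
*whereas every group code whose dimensions are at most $\theta k/M$ has delay at least $c_2\theta^{-1/2}\varepsilon$.*

### A. Code Construction

Let $b=2^a$ be the largest power of two with $4b^3\le\theta$. A *cluster* consists of $m_0=b^{3b+4}$ *cells*, indexed by $(v,x)\in[b^3]^b\times[b^4]$. We use three kinds of subsets of a cluster.

- A *fiber* consists of the $b^4$ cells with a given $v$.
- A *segment* is a dyadic interval of a fiber, of length $1,2,4,\dots$ or $b^4$.
- A *line* consists of the $b^3$ cells obtained by varying one coordinate of $v$.

Take $\lfloor M/m_0\rfloor$ clusters, with $M'=(1-o(1))M$ cells in all. For a constant $K_0$ chosen below, put

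$$h=\lceil k/M'\rceil,\qquad s=\lceil K_0b^{-2}\sqrt{h\ln M}\rceil,\qquad\kappa=h+(4a+2)s.$$

Then $s\to\infty$ and $\kappa=(1+o(1))k/M$. Let $g=M'(\kappa+1)-k$. Greedily give each cell its own set of workers, of mass in $[\kappa,\kappa+1)$ at time $t_g$. Cell $c$ holds a vector $f_c\in\mathbb R^\kappa$, which is spread over its workers by an MDS code. If $N_c$ of them have finished, its shortfall is $\xi_c=(\kappa-N_c)^+$.

Impose $s|\Lambda|$ homogeneous linear constraints on the vectors of each segment $\Lambda$, and $b^2s$ constraints on those of each line. Choose the coefficients so that a segment or line with $d$ constraints can be solved from its own results whenever its total shortfall is at most $d$. This is possible because the remaining uncertainty is then one of finitely many subspaces of dimension at most $d$, and $d$ generic linear forms are injective on all of them.

There are $(4a+1)s$ segment constraints and $s$ line constraints per cell. The solution space therefore has dimension at least $M'h\ge k$. Choose a $k$-dimensional subspace of it and encode the tasks systematically on an information set. The decoder of cell $c$ is responsible for the tasks that appear as information coordinates of $f_c$.

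### B. Decoding and Computing Time

**Lemma 4.** *Suppose that a cluster satisfies*
$$\sum_c\xi_c^2\le b^4s^2.\tag{8}$$
*Then each $f_c$ in the cluster can be recovered from at most $3b^3\kappa$ finished results.*

*Proof.* Define the energy of a fiber as $e=s^{-2}\sum\xi_c^2$, summed over its cells. Then $e\le b^4$. A segment $\Lambda$ of this fiber with $|\Lambda|\ge e$ has total shortfall at most $s\sqrt{|\Lambda|e}\le s|\Lambda|$, so it can be solved. Hence every cell of the fiber can be recovered by reading at most $1+2e$ cells.

Fix $c$. Apart from $c$ itself, the cells on the $b$ lines through $c$ lie in distinct fibers. For one of these lines, the corresponding fibers have total energy at most $b^4/b=b^3$. Recover all other cells of that line, reading at most $b^3-1+2b^3$ cells. Since $\xi_c\le b^2s$, the line constraints and the results of $c$ now determine $f_c$. At most $\kappa$ results are needed from each cell read. ∎

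*Proof of Theorem 4.* For large $k$ we have $3b^3\kappa\le\theta k/M$. Each cell has at most $K_1h$ workers, for a constant $K_1$ independent of $\theta$. At time $t_g$, Hoeffding's inequality gives $\Pr(\xi_c\ge y)\le\exp(-2y^2/(K_1h))$. Therefore $\mathbb E\exp(\xi_c^2/(K_1h))\le2$.

Take $K_0=2\sqrt{K_1}$. By independence and Markov's inequality, a given cluster violates (8) with probability at most $2^{m_0}M^{-4}$. If no cluster does, Lemma 4 gives $T(C)\le t_g$. Otherwise we wait until every cell has $\kappa$ results. By (4) and Cauchy–Schwarz, with $\theta$ fixed,

$$\mathbb E(T(C)-t_g)^+=O(M\cdot h^{-1/2}\cdot M^{-3/2})=o(\varepsilon).$$

Finally, $g\le M((4a+2)s+2)=O(ab^{-2}k\varepsilon)$, with an implied constant independent of $\theta$. Since $b^3>\theta/32$, the upper bound follows from (3) and (5).

Now take any group code with dimensions at most $r=\theta k/M$. Its blocks can be packed greedily into $M_1=\lceil2k/r\rceil$ decoders, each of total dimension at most $r$. It is thus an $(M_1,3k/M_1)$-code for large $k$. Apply Theorem 3(c), using $M_1\ge2M/\theta$ and $\ln M_1\sim\ln M$. ∎

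## VII. Conclusion

We compared group codes with all linear codes that admit non-communicating parallel decoders with fixed outputs. When the total number of reads is $(1+o(1))k$, sorting the workers and coding each block separately is optimal to second order, in the senses of Theorems 1 and 3. For a growing number of decoders, a constant factor more reads cannot change the order of the delay, but a large constant makes group codes suboptimal. The construction showing this uses very large clusters and is an asymptotic result.

Three questions remain open. Our bounds on the dependence on $\theta$ range from $\theta^{-6}$ to $\theta^{-2/3}\ln\theta$. Theorem 2 is proved only for scalar codes. Theorem 1 does not identify the optimum at success probabilities below $1/2$.

## Appendix A: Proof of Lemma 2

We first fix a decodable $S$ and take expectations over $B$ only. Write $\bar w_{ij}=\mathbb Ew_{ij}(B)$. We claim that there are disjoint sets $Q_j\subseteq R_j$ with

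$$\sum_j\sum_{i\in Q_j}\bar w_{ij}\ge\omega k.\tag{9}$$

Fix any $H\subseteq S$. Add the members of $(R_j\cap B)\setminus H$ one at a time to $R_j\cap B\cap H$. Monotonicity of $w_{ij}$ and the inclusion $X_j\subseteq V_{R_j}$ give

$$\begin{aligned}
\sum_{i\in(R_j\cap B)\setminus H}(1-w_{ij}(B))
&\le\dim V_{R_j}-\dim(X_j+V_{R_j\cap B\cap H})\\
&\le|R_j\setminus H|-d_j(R_j\cap H)+|(R_j\cap H)\setminus B|.
\end{aligned}$$

Here $d_j(R_j\cap H)\ge d_j(H)$, and $w_{ij}(B)$ is independent of whether $i\in B$. Take expectations, sum over $j$ and apply Lemma 1(a). With $N=\sum_j|R_j|\le\theta k$, we obtain

$$u\sum_j\sum_{i\in R_j\setminus H}\bar w_{ij}\ge k-|H|-(1-u)N.\tag{10}$$

For the first value of $\omega$, take $H=\emptyset$. The double sum is at least $N-(N-k)/u$. Since $|\bigcup_jR_j|\ge k$, keeping each worker in only one set removes at most $N-k$ terms, each at most one. This proves (9).

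For the second value, let $H$ consist of the workers that lie in more than $4\theta$ of the sets $R_j$. Then $|H|\le k/4$, and the right side of (10) is at least $k/2$. Keep each worker outside $H$ only in the set where its term is largest. This retains at least $k/(8\theta)$ and again proves (9).

We now turn the sets $Q_j$ into windows that depend on $B$ alone. Let $F$ be the maximum of $\sum_j\sum_{i\in Q_j'}w_{ij}(B)$ over disjoint sets $Q_j'\subseteq S\setminus B$ of size at most $r$. Using $Q_j\setminus B$ in (9) gives

$$\mathbb E[F\mid\mathcal D]\ge(1-u)\omega k.$$

Given $B$, consider the following linear program in variables $x_{ij}\ge0$, for $i\notin B$:

$$\text{maximize }\sum_{i,j}\pi_ix_{ij}w_{ij}(B)\quad\text{subject to}\quad\sum_jx_{ij}\le1,\quad\sum_i\pi_ix_{ij}\le r.$$

Let $\pi_ix_{ij}$ be the probability, given $B$, that a fixed choice of maximizer for $F$ puts $i$ in $Q_j'$. This is feasible and has value $\mathbb E[F\mid B]$.

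After adding slack variables, a basic optimal solution has at most $n-|B|+M$ nonzero variables. Each worker's constraint contains at least one of them, so at most $M$ workers are assigned fractionally. Discard those workers and let the others form the windows. Then $\bar G\ge\mathbb E[F\mid B]-M$.

Given $B$, adding one worker to $S$ changes each of $F$ and $G$ by at most one. By (1), both have conditional variance at most $n/4$. Applying (2) to $F-\mathbb E[F\mid B]$ and to $G-\bar G$ completes the proof. ∎

## Appendix B: Proof of Theorem 1

*Achievability.* The value $P^*(g)$ is bounded away from zero, so a maximizer has $y_j=O(\sqrt k)$. Cut the sorted workers into blocks of mass $k_j+y_j+O(1)$ at time $t_g$. Their numbers of finished workers are independent, with variances $\sigma_j^2+o(k)$. The central limit theorem gives the claim.

*Choice of windows.* For the converse, let $S=S_{t_g}$. We may assume $\Pr(\mathcal D)\ge1/2$. Apply Lemma 2 with $u=\sqrt{\theta-1}+1/k$, so that $u\to0$ and $\omega\to1$. Then $\mathbb E[\bar G\mid\mathcal D]\ge k-o(k)$, while $\bar G\le Mr=k+o(k)$ always. Also, $\mathbb E[|S|\mid B]$ has mean $k+g$ and variance at most $un=o(k)$. By Markov's and Chebyshev's inequalities, outside an event of probability $o(1)$, the event $\mathcal D$ implies

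$$\bar G\ge k-o(k),\qquad|B|=o(k),\qquad\mathbb E[|S|\mid B]=k+g+o(\sqrt k).\tag{11}$$

It suffices to bound $\Pr(\mathcal D\mid B)$ for $B$ satisfying (11). From now on we condition on such a $B$, and again assume $\Pr(\mathcal D)\ge1/2$.

*Each deficit follows its window.* Obtain $S^\delta$ from $S$ by deleting each member of $S\setminus B$ independently with probability $\delta$. On $\mathcal D$ we have $\dim V_S=k$ and $d_j(S^\delta)\le|R_j\setminus S^\delta|$. By (1) and (2), conditioning on $\mathcal D$ changes the means of $\dim V_S$ and $d_j(S^\delta)$ by $O(\sqrt k)$. Hence

$$\mathbb E[|S|-\dim V_S]=O(\sqrt k),\qquad\mathbb Ed_j(S^\delta)\le\delta r+O(\sqrt k).\tag{12}$$

By (11), $Mr-\sum_{i\notin B}\pi_i=o(k)$. Choose $K\to\infty$ so slowly that

$$K^2=o(\sqrt k),\qquad K^2\Big|Mr-\sum_{i\notin B}\pi_i\Big|=o(k).\tag{13}$$

Put $I_{ij}=\mathbb E[w_{ij}(S^\delta)-z_i(S^\delta)]$. By (6),

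$$\frac{d}{d\delta}\sum_j\mathbb Ed_j(S^\delta)=\sum_j\sum_{i\notin B}\pi_iI_{ij}.$$

By (12) and the mean value theorem, this derivative is at most $k+o(k)$ for some $\delta\in[K/\sqrt k,K^2/\sqrt k]$. Fix that $\delta$.

Lemma 1(c) and (12) give $\sum_{i\notin B}\pi_i\mathbb Ez_i(S^\delta)=O(\sqrt k/\delta)=o(k)$. Since $B\subseteq S^\delta$, the terms with $i\in W_j$ already contribute at least $\bar G-o(k)\ge k-o(k)$ to the derivative. Their weights $\pi_i$ sum to at most $Mr=k+o(k)$. Therefore, for each $j$,

$$\sum_{i\in W_j}\pi_i(1-I_{ij})+\sum_{i\notin B\cup W_j}\pi_iI_{ij}=o(k).$$

Let $N_j=|S^\delta\cap W_j|$. By (1) and (6), the left side bounds the variance of $d_j(S^\delta)+N_j$. Thus

$$\operatorname{Var}\big(d_j(S^\delta)+N_j\big)=o(k).\tag{14}$$

*Gaussian bound.* Define $y_j=\delta r-\mathbb Ed_j(S^\delta)$. Lemma 1(a), (11) and (13) give

$$\sum_jy_j\le\delta Mr-k+\mathbb E|S^\delta|=g+o(\sqrt k).$$

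Since $\delta r=o(k)$, Chebyshev's inequality shows that, outside an event of probability $o(1)$, the event $\mathcal D$ implies $d_j(S^\delta)\le\delta r+o(\sqrt k)$ for all $j$. By (14), outside another such event it implies

$$\mathbb EN_j-N_j\le y_j+o(\sqrt k)\quad\text{for all }j.$$

Each window has mass $k/M+o(k)$ at time $t_0$, because its $\pi$-weight is at most $r$ and the weights total at least $\bar G$. The $N_j$ are independent sums of Bernoulli variables, with variances $s_j^2=\sum_{i\in W_j}p_i^*q_i^*+o(k)=\Theta(k)$. The central limit theorem gives

$$\Pr(\mathcal D)\le\prod_j\Phi(y_j/s_j)+o(1).\tag{15}$$

*Sorting.* Regard the windows as disjoint subsets of $[0,k]$. Modify them on a set of measure $o(k)$ so that they partition $[0,k]$ into equal parts, and redefine $s_j^2$ as the integral of $q$ over part $j$. This changes (15) by $o(1)$.

Since $q$ is monotone, any $m$ of the $s_j^2$ sum to at most the sum of the $m$ largest $\sigma_j^2$, with equality for $m=M$. By Rado's theorem [18], a vector with this property is a convex combination of permutations of $(\sigma_j^2)$.

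If the product in (15) exceeds $1/2$, all the numbers $x_j=y_j/s_j$ are positive. The function $v\mapsto\sum_jx_j\sqrt{v_j}$ is then concave, so some permutation $\tau$ satisfies

$$\sum_jx_j\sigma_{\tau(j)}\le\sum_jx_js_j\le g+o(\sqrt k).$$

The product is therefore at most $P^*(g+o(\sqrt k))=P^*(g)+o(1)$. ∎

## Appendix C: Proof of Lemma 3

The likelihood ratio of $Q\setminus D_j$ against $Q$ is

$$Z_j=\prod_{i\in W_j}(1+Y_i),\qquad Y_i=-\eta_i\,\frac{\mathbf 1_{i\in Q}-\alpha_i}{1-\alpha_i}.$$

Here $\mathbb EY_i=0$, $\mathbb EY_i^2\le\eta^2\alpha_i$ and $|Y_i|=O(\eta)=o(1)$. Fix $v\in(1,2]$ with $b^2v<1$. Taylor's formula gives

$$\mathbb EZ_j^v\le\exp\Big((1+o(1))\tfrac{v(v-1)}2\eta^2r\Big)=M^{b^2v(v-1)+o(1)}.$$

Hence $\rho=M^{1-v}\max_j\mathbb EZ_j^v\to0$. Put $Z_j'=Z_j\mathbf 1_{Z_j\le M}$. Then $\mathbb E[Z_j-Z_j']\le\rho$ and $\mathbb E[(Z_j')^2]\le M\rho$. The $Z_j$ are independent with mean one, so

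$$\mathbb E\Big|\frac1M\sum_jZ_j-1\Big|\le2\rho+\sqrt\rho\to0.$$

The left side is twice the total variation distance. ∎

## Appendix D: Proof of Theorem 3

*Part (a).* Fix $b>1$, and put $h=k/M$ and $g=b^2\Gamma\varepsilon$. Write $p_i=p_i(t_g)$ and $q_i=1-p_i$, and order the workers by increasing rate. Form the blocks greedily. Let $q_{(j)}$ be the value of $q_i$ for the first worker of block $j$, and close that block when its mass first reaches $k_j+y_j$, where

$$y_j=b\varepsilon h\sqrt{q_{(j)}}.$$

Each completed block $j$ has mass at least $h$, and its members have $q_i\ge q_{(j+1)}$. So the $y_j$ of all blocks started sum to at most

$$b\varepsilon\Big(h+\sum_ip_i\sqrt{q_i}\Big)=(b+o(1))\Gamma\varepsilon.$$

The overshoots total at most $M=o(k\varepsilon)$. Thus the workers do not run out. Any left over may join the last block, which only helps.

The number $N_j$ of finished workers in block $j$ has variance at most $(1+o(1))hq_{(j)}$. With $\vartheta=y_j/(hq_{(j)})=\Theta(\varepsilon)$,

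$$\mathbb E(k_j-N_j)^+\le\vartheta^{-1}\mathbb Ee^{\vartheta(k_j-N_j)}\le O(\varepsilon^{-1})\,M^{-b^2+o(1)}.$$

Sum (4) over the blocks and use $h\varepsilon^2=2\ln M$. This gives $\mathbb E(T(C)-t_g)^+=o(\varepsilon)$. Part (a) follows from (3) and (5) on letting $b\downarrow1$.

*Setup for parts (b) and (c).* Let $\theta$ be bounded, let $0\le g=O(k\varepsilon)$, and put $S=S_{t_g}$ and $p_i=p_i(t_g)$. Suppose that $\Pr(\mathcal D)$ stays bounded away from zero along a subsequence. We derive a lower bound on $g$.

Fix $b,u\in(0,1)$ and $K>0$, and set

$$\eta=b\sqrt{2\ln M/r}=b\varepsilon/\sqrt\theta,\qquad\delta=K\eta,\qquad a_i=\sqrt{1-p_i}.$$

Note that $\sqrt k=o(\eta k)$ and $\ln M=o(\eta r)$. With independent uniform variables $U_i$, let

$$B=\{i\in S:U_i\le u\},\qquad Q=\{i\in S:U_i\le1-\delta\}.$$

For large $k$ we have $B\subseteq Q$. Take the windows of Lemma 2. Mark each worker independently with probability $\eta a_i$, and let $D_j$ be the set of marked members of $Q\cap W_j$. Given $B$, the workers outside $B$ belong to $Q$ independently, with probabilities $\alpha_i\le\pi_i\le p_i$. Hence Lemma 3 applies conditionally on $B$.

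*Upper bound on the deficits.* Let $\mathcal G$ be the family of sets on which every $d_j$ is at most

$$\delta r+3\sqrt{\delta r\ln M}=(1+o(1))\delta r.$$

On $\mathcal D$ we have $d_j(Q)\le|R_j\setminus Q|$. Chernoff's inequality and a union bound give $\Pr(Q\notin\mathcal G\mid\mathcal D)=o(1)$. The family $\mathcal G$ is closed under taking supersets, so Lemma 3 yields

$$\Pr(Q\in\mathcal G,\ Q\setminus D_J\notin\mathcal G)=\Pr(Q\in\mathcal G)-\Pr(Q\setminus D_J\in\mathcal G)=o(1).$$

Thus $\Pr(Q\setminus D_J\notin\mathcal G\mid\mathcal D)=o(1)$.

On $\mathcal D$ we also have $d_J(Q\setminus D_J)\le|R_J\setminus Q|+|D_J|$. Given $B$ and $J$, the size $|D_J|$ is a sum of independent Bernoulli variables with total mean at most $\eta r$. So the second moment of this upper bound, given $\mathcal D$, is $O(\eta^2r^2)$. By Cauchy–Schwarz, the exceptional event contributes $o(\eta r)$ to the conditional mean of $d_J(Q\setminus D_J)$. Multiplying by $M$, we get

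$$\mathbb E\Big[\sum_jd_j(Q\setminus D_j)\,\Big|\,\mathcal D\Big]\le\delta\theta k+o(\eta k).\tag{16}$$

*Lower bound on the deficits.* Lemma 1(a) and (b) give

$$\sum_jd_j(Q\setminus D_j)\ge(k-|Q|)+\sum_j\sum_{i\in D_j}w_{ij}(B)-\sum_j\sum_{i\in D_j}z_i(Q).\tag{17}$$

By (2), $\mathbb E[|S|\mid\mathcal D]=k+g+O(\sqrt k)$. Define

$$G_a=\mathbb E\Big[\sum_j\sum_{i\in W_j\cap S}a_iw_{ij}(B)\,\Big|\,\mathcal D\Big].$$

Given $\mathcal D$, the three terms on the right of (17) have the following means.

- The first has mean at least $\delta k-g-O(\sqrt k)$.
- The second has mean at least $\eta(G_a-\delta n)$, since the marks are independent of everything else.
- The subtracted term has mean at most $\eta(g+O(\sqrt k))/\delta$, by disjointness of the windows and Lemma 1(c).

Comparing with (16), we obtain

$$(1+1/K)\,g\ge\eta\big(G_a-K(\theta-1)k\big)-o(\eta k).\tag{18}$$

*Part (b).* Here $\theta\to1$. For $a,w\in[0,1]$ we have $aw\ge a-(1-w)$. Apply this to every member of $S$, taking $w=0$ outside the windows. Lemma 2 and (2) give

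$$G_a\ge\mathbb E\Big[\sum_{i\in S}a_i-|S|+G\,\Big|\,\mathcal D\Big]\ge\Gamma-uk-o(k).$$

Then (18) gives

$$g\ge\frac{bK}{K+1}(\Gamma-uk)\,\varepsilon-o(k\varepsilon).$$

For any fixed $\zeta\in(0,1)$, taking $b$ near 1, $K$ large and $u$ small makes this false for $g=(1-\zeta)\Gamma\varepsilon$. For this $g$ we therefore have $\Pr(T(C)\le t_g)\to0$. Since $T(C)\ge T_{\rm MDS}$, equations (3) and (5) give

$$\Delta(C)\ge\mathbb E\big[(t_g-T_{\rm MDS})\mathbf 1_{T(C)>t_g}\big]\ge(1-o(1))\,g/\lambda.\tag{19}$$

Letting $\zeta\downarrow0$ proves (b).

*Part (c).* Let $a_0\in(0,1]$ be a constant lower bound on the $a_i$. Choose

$$b=\tfrac12,\qquad u=1-\frac1{4\theta},\qquad K=\frac{a_0}{64\theta^3}.$$

Lemma 2 gives $G_a\ge a_0k/(32\theta^2)-o(k)$. Then (18) implies

$$g\ge\big(2^{-14}a_0^2\theta^{-11/2}-o(1)\big)k\varepsilon.$$

This is false for $g=2^{-15}a_0^2\theta^{-6}k\varepsilon$, so $\Pr(T(C)\le t_g)\to0$ for that $g$. Now (19) and $\lambda=\Theta(k)$ prove (c). ∎
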